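# Near-Optimal Gaussian Filters for Bayesian Tracking in Sensor Networks, Uniformly in the Dimension and the Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract:** A linear Gaussian system is observed by nonlinear sensors, each responding to one linear function of the state. We construct Gaussian filters from two Kalman-type recursions and bound their distance from the Bayesian tracker. The constants do not depend on the state dimension $d$, the number $N$ of sensors, the dynamics or the horizon. Errors are measured at the sensor inputs and summed over time. For smooth sensors that do not saturate, the squared Wasserstein distance to the posterior, and hence the excess mean square error, is $O(\varepsilon)$ times the Bayes error. Here $\varepsilon$ bounds the prediction variance of each sensor input in a linear reference filter. One sensor is enough, and no Gaussian filter attains a better order in Wasserstein distance. If the likelihoods are also strongly log-concave and the sensors are well spread, the relative error is $O((d/N)^{1/3})$ for all dynamics. For finite quantizers with Gaussian noise, the squared distance per measurement is $O(\varepsilon^{1+\gamma})$ for some $\gamma>0$, provided the signal variance is bounded by a constant below the noise variance. This fails for every constant above the noise variance.

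**Keywords:** sensor networks, Bayesian tracking, nonlinear filtering, quantized measurements.

## 1. INTRODUCTION

Many tracking problems in sensor networks combine linear Gaussian dynamics with nonlinear or coarsely quantized measurements. The Bayesian tracker is then usually intractable, and one would like to know when a filter of Kalman complexity can replace it without loss.

The maximum likelihood (ML) filter of [Wang et al., 2012] computes a static ML estimate at each time and passes it to a Kalman filter. It was shown in [Marelli and Fu, 2014, Marelli et al., 2015] to be asymptotically optimal when the system is fixed and $N\to\infty$. In that limit, the measurements of a single time step determine the state. The motivation of those papers is broader, however: each sensor carries little information, and accuracy comes from combining many measurements. These may be collected by a few sensors over a long time, and the state may have more components than there are sensors. Approximation errors then pass through a filter with a long memory and many coupled coordinates.

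Other guarantees are tied to a fixed model or a special structure. The extended Kalman filter is efficient in small-noise limits [Picard, 1991], and Laplace approximations are accurate when each time step is highly informative [Koyama et al., 2010]. For a scalar autoregression in additive non-Gaussian noise, [Banerjee and Gurvich, 2025] quantify the result of [Goggin, 1992]. In our notation their relative gap is $O(\varepsilon^{1/2})$. They also allow non-Gaussian process noise, which we do not. In [Del Moral and Gerber, 2026], a linearized Kalman filter is compared with the exact filter at every time, for nearly affine dynamics and full-rank linear observations, with constants that depend on the model. For a static parameter, a one-pass Bernstein–von Mises theorem is given in [Lee et al., 2026].

We show that, for smooth non-saturating sensors, it is enough that each measurement be weak. Theorem 1 gives a relative error $O(\varepsilon)$ with a constant that depends only on the sensor law. It needs no stability, mixing, rank or log-concavity assumption. Theorem 2 shows that, for strongly log-concave sensors, many-sensor optimality holds uniformly over all dynamics and needs only $N/d\to\infty$ when the sensors are well spread. Theorem 4 treats finite quantizers, which saturate, and Theorem 5 gives lower bounds. All the bounds concern errors at the sensor inputs, summed over time. We know of no earlier optimality result for nonlinear sensors that is uniform in both the dimension and the dynamics.

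Our filters linearize the likelihood at the output of a robust *pilot* filter. This idea goes back to one-step estimators, and appears in [Johansen and Fossen, 2017] and, for static parameters, in [Zhang and Guo, 2024]. The proofs also draw on the gain margin of the Kalman filter [Safonov and Athans, 1978], energy bounds for least squares [Lai and Wei, 1982, Hassibi and Kailath, 2001], and the comparison of distributions by coupled diffusions [Huggins and Zou, 2017]. The new steps are two. The first bounds the distance to the posterior by a truncated fourth moment of the pilot's error. The second controls that moment without any forgetting rate.

Section 2 defines the model and the filters, and Section 3 contains the main results. Finite quantizers are studied in Section 4 and lower bounds in Section 5. Section 6 concludes, and the Appendix proves three lemmas.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_q$ is the $L_q$ norm of a random variable, and $\mathrm{Id}$ is the identity matrix. The standard normal density and distribution function are $\phi$ and $\Phi$. We put $\ell(e)=\min(e^2,e^4)$. The letter $K$ denotes a constant that may change from line to line and depends only on the quantities allowed in the statement being proved.

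## 2. PROBLEM DESCRIPTION

The state $x(t)\in\mathbb R^d$ obeys

$$x(t+1)=A_tx(t)+w(t),\tag{1}$$

where $x(1)\sim\mathcal N(0,R_0)$ and $w(t)\sim\mathcal N(0,R_t)$ are independent. The matrices $A_t$ and $R_t\ge0$ are arbitrary. Given the state trajectory, the measurements are independent, with densities

$$y_n(t)\sim p(\cdot\,|\,z_n(t)),\qquad z_n(t)=c_n(t)^Tx(t),\qquad n=1,\dots,N.\tag{2}$$

Let $C_t$ be the deterministic matrix with rows $c_n(t)^T$.

The Bayesian tracker is the law $\pi_t$ of $x(t)$ given the measurements up to time $t$. Denote its mean by $\bar x(t)$. A *Gaussian filter* maps the same measurements to a law $\mathcal N(\hat x(t),P(t))$. Define

$$\mathcal M_t=E\|C_t(x(t)-\bar x(t))\|^2,\qquad \mathcal W_t=E\,W_t^2\big(\pi_t,\mathcal N(\hat x(t),P(t))\big),$$

where $W_t^2$ is the infimum of $E\|C_t(X-X')\|^2$ over all couplings of the two laws. Since $W_t$ dominates the distance between the means,

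$$\mathcal M_t\le E\|C_t(x(t)-\hat x(t))\|^2\le\mathcal M_t+\mathcal W_t.\tag{3}$$

Our aim is to make $\sum_t\mathcal W_t$ negligible compared with $\sum_t\mathcal M_t$.

Let $E_z$ denote expectation under $p(\cdot|z)$. Write $s(y,z)=\partial_z\log p(y|z)$ for the score and $I(z)=E_zs(y,z)^2$ for the Fisher information. We use the following conditions, with a constant $L\ge1$.

**(A1) Smoothness.** We have $p>0$, and each $s(y,\cdot)$ is continuously differentiable with at most linear growth. For all $z$ and $u$, we have $E_zs(y,z)=0$, $I(z)\le L$, and

$$E_z(s(y,u)-s(y,z))^2\le L(z-u)^2,\qquad |E_zs(y,u)-I(u)(z-u)|\le L(z-u)^2.$$

**(A2) No saturation.** We have $I\ge1/L$. There is a statistic $\psi$ whose mean $F(z)=E_z\psi(y)$ satisfies

$$1/L\le F'\le L,\qquad |F''|\le L,\qquad E_z(\psi(y)-F(z))^4\le L.$$

**(A3) Strong log-concavity.** We have $1/L\le-\partial_zs\le L$ and $|\partial_z^2s|\le L$.

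Conditions (A1)–(A2) hold for $y=f(z)+v$ with Gaussian $v$, if $f'$ lies between two positive constants and $f''$ is continuous and bounded. They also hold for $y=z+v$, if $v$ has a finite fourth moment and its log-density has bounded second and third derivatives. This includes multimodal noise. Unbounded uniform quantizers with Gaussian noise satisfy all three conditions (Section 4).

Given numbers $D>0$ and $g$ for each measurement, replace its likelihood by $\exp(gz-Dz^2/2)$. This yields the following recursion, started at $\hat x=0$, $P=R_0$.

**Linearized filter:**

*Update:* for $n=1,\dots,N$, with $c=c_n(t)$, perform in order

$$P\leftarrow P-\frac{Pcc^TP}{D^{-1}+c^TPc},\qquad \hat x\leftarrow\hat x+Pc\,(g-Dc^T\hat x).\tag{4}$$

The result is $(\hat x(t),P(t))$.

*Prediction:* $\hat x\leftarrow A_t\hat x$ and $P\leftarrow A_tPA_t^T+R_t$.

When $D\equiv1$, the covariance is deterministic. We call it the *reference covariance* $\Pi$. It is the covariance of the Kalman filter that observes each $z_n(t)$ in unit Gaussian noise. With $\Pi_{t|t-1}$ and $\Pi_{t|t}$ denoting its values before and after the update at time $t$, put

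$$\varepsilon_t=\max_n c_n(t)^T\Pi_{t|t-1}c_n(t),\qquad \bar\varepsilon_t=\max_n c_n(t)^T\Pi_{t|t}c_n(t),\qquad \mathcal H_t=\operatorname{tr}(C_t\Pi_{t|t}C_t^T).$$

Thus $\varepsilon_t$ is the largest signal-to-noise ratio of a single innovation.

We choose $D$ and $g$ using a pilot estimate $\check x$. It starts at $0$ and is predicted by $\check x\leftarrow A_t\check x$. There are two versions.

**Sequential piloted filter:** The parameters are $\beta\ge1$, $h_0>0$, $\tau\in[0,1]$, a closed interval $J$ and a statistic $\chi$. For each measurement $y$ with vector $c$, first update $\Pi$. Then set $h=c^T\Pi c$ and $\zeta=c^T\check x$.

*Fine step* ($h\le h_0$): let $u$ be the point of $J$ closest to $\zeta$, and set

$$Y=u+\frac{\psi(y)-F(u)}{F'(u)},\quad \check x\leftarrow\check x+\beta\,\Pi c\,(Y-\zeta),\quad D=I(u)+\tau,\quad g=s(y,u)+Du.\tag{5}$$

*Coarse step* ($h>h_0$): set $\check x\leftarrow\check x+\Pi c\,(\chi(y)-\zeta)$, $D=1$ and $g=\chi(y)$.

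This filter costs about as much as two Kalman filters.

**Batch piloted filter:** The parameter is $\beta\ge1$. With $\check x^-$ denoting the pilot's prediction, solve

$$\check x=\check x^-+\beta\,\Pi_{t|t-1}\sum_nc_n(t)\big[\psi(y_n(t))-F(c_n(t)^T\check x)\big].\tag{6}$$

Since $F$ is increasing, this amounts to a strictly convex minimization and has a unique solution. For each sensor, set

$$u=c^T\check x,\qquad D=-\partial_zs(y,u),\qquad g=s(y,u)+Du.\tag{7}$$

If $\check x$ in (7) is replaced by the static ML estimate, the ML filter is recovered.

## 3. MAIN RESULTS

**Theorem 1.** Assume (A1)–(A2). Use the sequential piloted filter with $J=\mathbb R$, $\tau=0$, $\chi=F^{-1}\circ\psi$, $\beta=4L^4$ and $h_0=1/(128L^{13})$. There is $K$, depending only on $L$, such that for every system (1)–(2) and every $T$,

$$\sum_{t=1}^T\mathcal W_t\le K\sum_{t=1}^T\varepsilon_t\,\mathcal M_t.\tag{8}$$

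By (3), if $\varepsilon_t\le\varepsilon$, the filter's total mean square error at the sensor inputs is at most $1+K\varepsilon$ times the optimum. The next result requires only the variance *after* the update to be small.

**Theorem 2.** Assume (A1)–(A3) and $\bar\varepsilon_t\le\varepsilon\le1$ for all $t\le T$. Use the batch piloted filter with $\beta=L\varepsilon^{-1/3}$. There is $K$, depending only on $L$, such that

$$\sum_{t=1}^T\mathcal W_t\le K\varepsilon^{1/3}\sum_{t=1}^T\mathcal M_t.\tag{9}$$

In particular, suppose that $\|c_n(t)\|\le1$ and $C_t^TC_t\ge(\alpha N/d)\,\mathrm{Id}$ with $\alpha>0$. Then one can take $\varepsilon=\min\{1,d/(\alpha N)\}$, whatever $A_t$ and $R_t$ are.

**Remark 3.** Theorem 1 allows $N=1$, $N<d$, unstable dynamics and singular process noise. If $C_t=C$ has full column rank, both theorems also hold for the Euclidean error of the whole state, with $K$ multiplied by the condition number of $C^TC$. The proofs are unchanged if the sensors have different laws with a common $L$.

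For the proofs, fix $T$ and write $x(t)=B_t\omega$, where $\omega\sim\mathcal N(0,\mathrm{Id})$ collects the normalized initial state and process noises. Index the measurements by $k=(t-1)N+n$, and write $k\in t$ for those taken at time $t$. Then $z_k=a_k^T\omega$ with $a_k=B_t^Tc_n(t)$. Put

$$\Gamma_k=\Big(\mathrm{Id}+\sum_{j\le k}a_ja_j^T\Big)^{-1},\qquad h_k=a_k^T\Gamma_ka_k<1.$$

Each recursion of Section 2 is the image under $B_t$ of the same recursion for the static vector $\omega$. Indeed, the coordinates of future noises keep zero mean and identity covariance until they enter the state. In particular, $\Pi=B_t\Gamma_kB_t^T$, and $h_k$ is the value of $h$ at step $k$.

We use two elementary bounds. First,

$$|e|\le|f|+|\delta|\quad\Longrightarrow\quad\ell(e)\le16f^4+4\delta^2.\tag{10}$$

Second, for martingale differences $\nu_j$, constants $M_j$ and $q\ge2$, Burkholder's inequality [Hall and Heyde, 1980] and Minkowski's inequality give

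$$\Big\|\sum_jM_j\nu_j\Big\|_q\le K_q\Big(\sum_jM_j^2\Big)^{1/2}\max_j\|\nu_j\|_q.\tag{11}$$

**Proof of Theorem 1.**

*Step 1: Reduction to the pilot's error.* This step will be reused in Section 4. It needs only (A1), the bound $E(\chi(y_k)-z_k)^2\le K$, and a constant $D_*\in(0,1]$ with $D_k\ge D_*$.

Apply Lemma 7 with $\mathcal F_k=\sigma(\omega,y_1,\dots,y_k)$. On a fine step, let $e_k=z_k-u_k$. The residual in that lemma is

$$\rho_k=s(y_k,z_k)-s(y_k,u_k)+(I(u_k)+\tau)e_k.$$

Since $u_k$ is $\mathcal F_{k-1}$-measurable, (A1) gives

$$\bar\rho_k^2\le K\ell(e_k)+2\tau^2e_k^2,\qquad E(\rho_k^2|\mathcal F_{k-1})\le Ke_k^2.$$

On a coarse step, $\rho_k=s(y_k,z_k)+z_k-\chi(y_k)$, so $E\rho_k^2\le K$. Also, $he^2\le h^2+\ell(e)$ for $0\le h\le1$. With $n_c$ denoting the number of coarse steps, we obtain

$$\sum_t\mathcal W_t\le\frac K{D_*^2}\Big[\sum_{\rm fine}\big(E\ell(e_k)+h_k^2\big)+n_c\Big]+\frac{K\tau^2}{D_*}\sum_{\rm fine}E\frac{e_k^2}{D_k}.\tag{12}$$

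*Step 2: The pilot.* We check the conditions of Lemma 8. Here $u=\zeta$, so $E_zY-\zeta=\theta(z-\zeta)$ with

$$\theta=\frac{F(z)-F(\zeta)}{F'(\zeta)(z-\zeta)}\in[L^{-2},L^2],\qquad|\theta-1|\le L^2|z-\zeta|.$$

Moreover,

$$\operatorname{Var}_z(Y-\nu)=\operatorname{Var}_z(\psi)\Big(\frac1{F'(\zeta)}-\frac1{F'(z)}\Big)^2\le L^7(z-\zeta)^2.$$

Thus (P1)–(P2) hold with $\Lambda=L^4$ and $\Theta=L^9$, and the lemma gives $e_k=f_k+\delta_k$. By (11) and (A.3), $Ef_k^4\le Kh_k^2$ on fine steps.

We also have $|\chi(y)-z|\le L|\psi(y)-F(z)|$ and $n_c\le h_0^{-2}\sum_kh_k^2$. Hence (A.4) gives $\sum_{\rm fine}E\delta_k^2\le K\sum_kh_k^2$.

*Step 3: Conclusion.* Use (10) and (12), with $\tau=0$ and $D_*=1/L$. This gives $\sum_t\mathcal W_t\le K\sum_kh_k^2$, and (8) follows from Lemma 6. ∎

**Proof of Theorem 2.** Put $H_t=C_tB_t$ and $\Omega_t=\Gamma_{tN}^{-1}$, so that $\Omega_t=\Omega_{t-1}+H_t^TH_t$. For $k\in t$, let $\bar h_k=a_k^T\Gamma_{tN}a_k\le\varepsilon$. Then $\sum_k\bar h_k=\sum_t\mathcal H_t=:\mathcal H$.

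*Step 1: Splitting the signal.* On an enlarged probability space, write $\omega=\omega'+\omega''$. The two terms are independent centered Gaussian vectors with covariances $\mathrm{Id}-\Gamma_{NT}$ and $\Gamma_{NT}$, and the measurements depend on them only through $\omega$. Then

$$E\|\omega'\|^2=\sum_ka_k^T\Gamma_{NT}a_k\le\mathcal H,\qquad E(a_k^T\omega'')^2\le\bar h_k.\tag{13}$$

*Step 2: A linear comparison process.* Let $\xi_t$ be the vector of the variables $\psi(y_k)-F(z_k)$, $k\in t$, and let $G_t=\operatorname{diag}_{k\in t}F'(a_k^T\omega')$. Define $o_0=\omega''$ and

$$\Omega_{t-1}(o_t-o_{t-1})=-\beta H_t^T(G_tH_to_t+\xi_t).$$

Put $f_k=a_k^To_t$ for $k\in t$. Given $\omega'$, this recursion is linear with fixed coefficients.

Let $X_t$ be the covariance that $o_t$ would have, given $\omega'$, if the $\xi_t$ were unit white noise independent of $\omega''$. We claim that $X_t\le\beta L\,\Omega_t^{-1}$. This is clear for $t=0$. For the induction step, put $\tilde\Omega=\Omega_{t-1}+\beta H_t^TG_tH_t$, and note that $\tilde\Omega\ge\Omega_t$. Since $LG_t\ge\mathrm{Id}$,

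$$X_t\le\tilde\Omega^{-1}\big(\beta L\,\Omega_{t-1}+\beta^2H_t^TH_t\big)\tilde\Omega^{-1}\le\beta L\,\tilde\Omega^{-1}\le\beta L\,\Omega_t^{-1}.$$

The actual noises are independent and centered given $(\omega',\omega'')$, with fourth moments at most $L$. Hence (11), applied conditionally, gives

$$Ef_k^4\le K\beta^2\bar h_k^2.\tag{14}$$

*Step 3: The remainder.* Let $\check\omega_t$ be the pilot's estimate of $\omega$. Put $\Delta_t=\omega-\check\omega_t-o_t$ and $\delta_k=a_k^T\Delta_t$ for $k\in t$. Then $\Delta_0=\omega'$ and $e_k:=z_k-u_k=f_k+\delta_k$. From (6),

$$\Omega_{t-1}(\Delta_t-\Delta_{t-1})=-\beta\sum_{k\in t}a_k(\theta_k\delta_k+r_k),$$

where

$$\theta_k\delta_k=F(z_k-f_k)-F(z_k-f_k-\delta_k),\qquad r_k=F(z_k)-F(z_k-f_k)-F'(a_k^T\omega')f_k.$$

We have $\theta_k\ge1/L$ and $|r_k|\le L|f_k|(|f_k|+|a_k^T\omega''|)$. So (13)–(14) give $Er_k^2\le K\beta^2\bar h_k^2$.

Let $V_t=\Delta_t^T\Omega_t\Delta_t$. Using convexity and then $\beta\ge L$,

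$$V_t-V_{t-1}\le2\Delta_t^T\Omega_{t-1}(\Delta_t-\Delta_{t-1})+\sum_{k\in t}\delta_k^2\le\sum_{k\in t}\Big(-\frac\beta{2L}\delta_k^2+2\beta Lr_k^2\Big).$$

Summing and using (13), we get $\sum_kE\delta_k^2\le K(\beta^{-1}+\beta^2\varepsilon)\mathcal H$. By (10) and (14), it follows that $\sum_kE\ell(e_k)\le K\varepsilon^{1/3}\mathcal H$.

*Step 4: Conclusion.* By (7), the residual in Lemma 7 is

$$\rho_k=s(y_k,z_k)-s(y_k,u_k)-\partial_zs(y_k,u_k)e_k.$$

Condition (A3) gives $\rho_k^2\le L^2\ell(e_k)$. Apply the lemma with $D_*=1/L$ and every $\mathcal F_k$ equal to the whole $\sigma$-field. Together with Lemma 6, this proves (9).

Finally, $C_t\Pi_{t|t}C_t^T$ is dominated by the orthogonal projection onto the range of $C_t$. Under the last hypothesis of the theorem, the diagonal entries of this projection are at most $d/(\alpha N)$. ∎

## 4. CASE STUDY: QUANTIZED MEASUREMENTS

Let $y=\mathcal Q[z+v]$, where $v$ is Gaussian and the cells of $\mathcal Q$ are intervals. Choose the units so that $v\sim\mathcal N(0,1)$. The reference filter is then the Kalman filter for the unquantized measurements.

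Condition (A1) holds for every such quantizer. Indeed, $s$, $1+\partial_zs$ and $\partial_z^2s$ are the first three cumulants of $v$ conditioned on the observed cell. That law is log-concave with variance at most one. Hence $-1\le\partial_zs\le0$, and $\partial_z^2s$ is bounded by an absolute constant. Consequently $I=-E_z\partial_zs$ is at most one, and $I'=-E_z(\partial_z^2s+s\,\partial_zs)$ is bounded. Taylor's formula now gives (A1).

Consider an unbounded uniform quantizer, with $\psi(y)=y$. The function $F'$ is smooth, positive and periodic. The conditional variance of $v$ is continuous in the position of the cell, is below one, and tends to zero as the cell moves to infinity. So (A2)–(A3) hold, and Theorems 1 and 2 apply for every step size.

A finite quantizer, as in the case study of [Marelli and Fu, 2014], violates (A2), because $I(z)\to0$ as $|z|\to\infty$.

**Theorem 4.** Fix a quantizer with thresholds $b_1<\dots<b_m$, $m\ge1$, and numbers $0<S<1$ and $\kappa>0$. There are $K,\gamma,\varepsilon_*>0$, depending only on these data, with the following property. Let $0<\varepsilon\le\varepsilon_*$, and suppose that

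**(Q1)** $Ez_n(t)^2\le S$ for all $n$ and $t$;

**(Q2)** $\varepsilon_t\le\varepsilon$, except at no more than $\varepsilon^{1+\kappa}T$ times $t\le T$.

Then the sequential piloted filter, with parameters depending only on these data and $\varepsilon$, satisfies

$$\frac1{NT}\sum_{t=1}^T\mathcal W_t\le K\varepsilon^{1+\gamma}.\tag{15}$$

By Lemma 6, the relative error is therefore $O(\varepsilon^\gamma)$ whenever the time average of $\mathcal H_t/N$ is of order $\varepsilon$. The same lemma shows that, if (Q1) holds and $\varepsilon_t\to\varepsilon_\infty\in(0,\varepsilon_*/2]$, then the choice $\varepsilon=2\varepsilon_\infty$ gives

$$\limsup_{T\to\infty}\frac{\sum_{t\le T}\mathcal W_t}{\sum_{t\le T}\mathcal M_t}\le KN\varepsilon_\infty^\gamma.$$

Thus the filter is asymptotically optimal as $\varepsilon_\infty\to0$, even with a single one-bit sensor.

**Proof.**

*Step 1: Parameters.* Let $\psi(y)$ count the thresholds below $z+v$. Then $F'(z)=\sum_j\phi(z-b_j)$. The Gaussian tail bound and the Cramér–Rao inequality give

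$$|\psi-F|\le m,\qquad\operatorname{Var}_z\psi\le KF'(z),\qquad I(z)\ge F'(z)/K.\tag{16}$$

Fix an exponent $p$ with $1<p<\min\{1+\kappa,\,2/(1+S)\}$. Then $pS<1$, $2-pS>p$ and $(2p-1)S<1$. Put

$$B=\max_j|b_j|+\sqrt{2pS\log(1/\varepsilon)},\qquad J=[b_1-B,\;b_m+B],$$

$$\Lambda=K_0B^3,\quad\Theta=K_0B^2/\phi(B),\quad\beta=4\Lambda,\quad h_0=\varepsilon,\quad\chi=0,\quad\tau=\varepsilon^{(p-1)/3},$$

where $K_0$ is a large constant.

Write $\lesssim$ for an inequality up to a factor $\varepsilon^{-o(1)}$ that does not depend on the system. Then

$$\Lambda\lesssim1,\qquad\Theta\lesssim\varepsilon^{-pS},\qquad E(1+z_k^2)1_{\{z_k\notin J\}}\lesssim\varepsilon^p.$$

For small $\varepsilon$, we have $32\beta\Theta h_0\le1$, and $J$ contains $0$ and has length at most $3B$. Also $F'\ge\phi(B)$ on $J$, $F'\le m\phi(B)$ off $J$, and $\log F'$ is $3B$-Lipschitz within distance one of $J$.

*Step 2: Condition (P1) of Lemma 8.* We have

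$$E_zY-\zeta=(u-\zeta)+\theta'(z-u),\qquad\theta'=\frac{F(z)-F(u)}{F'(u)(z-u)}\le\frac m{\phi(B)},$$

with $\theta'=1$ if $z=u$.

If $z\notin J$ and $\theta'\le1$, take $\theta=1$. The remainder then satisfies $|r|\le|z-u|\le K|z|$.

In all other cases, $u$ lies between $\zeta$ and $z$. Indeed, otherwise both points would lie beyond the same endpoint of $J$, where $F'$ decreases outwards, and so $\theta'\le1$. We can therefore take $r=0$, with $\theta$ a convex combination of $1$ and $\theta'$.

The Lipschitz bound on $\log F'$ gives $\theta'\ge1/(KB^2)$ for $z\in J$. It also gives $|\theta'-1|\le KB|z-\zeta|$ when $|z-\zeta|\le1/B$. When $|z-\zeta|>1/B$, we have $|\theta-1|/\theta\le KB^2\le KB^3|z-\zeta|$. Thus (P1) holds.

*Step 3: Condition (P2).* For $z\notin J$, (16) gives $\operatorname{Var}_zY\le K/\phi(B)$. For $z\in J$, the difference $|F'(z)-F'(u)|$ is bounded by each of

$$3B\theta'F'(u)|z-u|\qquad\text{and}\qquad3B|z-u|\max\{F'(z),F'(u)\}.$$

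Multiplying these bounds and using (16),

$$\operatorname{Var}_z(Y-\nu)\le\frac{KB^2\theta'(z-u)^2}{\min\{F'(z),F'(u)\}}\le\Theta\,\theta\,(z-\zeta)^2.$$

*Step 4: The pilot's error.* Lemma 8 now gives $z_k-\zeta_k=f_k+\delta_k$. By (16), (Q1) and $(2p-1)S<1$,

$$E|\nu_j|^{2p}\le K\,E\,F'(z_j)^{1-2p}\le K.$$

So (11) and (A.3) give, on fine steps,

$$E|f_k|^{2p}\lesssim\varepsilon^p.\tag{17}$$

For higher moments we use Rosenthal's inequality [Hall and Heyde, 1980]. For independent centered $X_j$ and $q\ge2$, it states that

$$E\Big|\sum X_j\Big|^q\le K_q\Big[\Big(\sum EX_j^2\Big)^{q/2}+\sum E|X_j|^q\Big].$$

Given $\omega$, the terms $M_{kj}\nu_j$ in (A.3) are independent and centered. Their absolute values and their total variance are at most $K\beta\Theta\varepsilon$. Hence $E|f_k|^q\lesssim\varepsilon^{(1-pS)q/2}$ for each fixed $q$.

Take $q$ large, and use $f^4\le|f|^{2p}+|f|^q$. This yields

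$$Ef_k^4\lesssim\varepsilon^p,\qquad\Theta^2Ef_k^21_{\{8\Lambda|f_k|>1\}}\lesssim\varepsilon^p,\qquad\Theta h_kEf_k^2\lesssim\varepsilon^{2-pS}\le\varepsilon^p.$$

Since $h_k\le\varepsilon_t$ for $k\in t$, (Q2) gives $n_c\le NT\varepsilon^p$.

Put $\tilde\delta_k=|\delta_k|+|z_k|1_{\{z_k\notin J\}}$. Then $e_k=z_k-u_k$ satisfies $|e_k|\le|f_k|+\tilde\delta_k$. From (A.4) and (10),

$$\sum_{\rm fine}E\tilde\delta_k^2\lesssim NT\varepsilon^p,\qquad\sum_{\rm fine}E\ell(e_k)\lesssim NT\varepsilon^p.\tag{18}$$

*Step 5: Conclusion.* Apply (12) with $D_*=\tau$. Its first term is $\lesssim NT\varepsilon^p/\tau^2=NT\varepsilon^{1+(p-1)/3}$.

For the second term, let $K_1$ be a Lipschitz constant of $I$. Separating the case $K_1|e_k|>\sqrt\tau$ gives

$$\frac{\tau e_k^2}{I(u_k)+\tau}\le\frac K\tau\,\ell(e_k)+e_k^2\big(\sqrt\tau+1_{\{I(z_k)<2\sqrt\tau\}}\big).$$

By (16) and $S<1$, we have $E[1/I(z_k)]\le K$. The event in the indicator therefore has probability at most $K\sqrt\tau$. By (17), (18) and Hölder's inequality, the second term of (12) is

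$$\lesssim NT\big(\varepsilon^p/\tau+\varepsilon\,\tau^{(p-1)/(2p)}\big).$$

So (15) holds with $\gamma=(p-1)^2/(7p)$. ∎

## 5. LOWER BOUNDS

The following bounds apply to all Gaussian filters, recursive or not. Part (a) shows that the order in Theorem 1 is optimal, and that the requirement $N/d\to\infty$ in Theorem 2 cannot be weakened. Part (b) shows that the threshold on $S$ in Theorem 4 cannot be raised.

**Theorem 5.**

**(a)** There are a sensor law satisfying (A1)–(A3) and a constant $K$ with the following property. For all integers $d,m\ge1$, there is a system with $N=md$, $\|c_n(t)\|=1$, $C_t^TC_t=m\,\mathrm{Id}$ and $\varepsilon_t=d/N$, for which every Gaussian filter has $\mathcal W_t\ge\varepsilon_t\mathcal M_t/K$ at every time.

**(b)** For every $S>1$ and $\kappa>0$, there is $\gamma'>0$ with the following property. For all small $\varepsilon$, there are a system with a single one-bit sensor and a horizon $T$, satisfying (Q1)–(Q2), for which every Gaussian filter has $T^{-1}\sum_{t\le T}\mathcal W_t\ge\varepsilon^{1-\gamma'}$.

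**Proof.** **(a)** Let $p_0$ be the density of the sum of a standard normal variable and an independent Bernoulli$(1/3)$ variable. Put

$$p(y|z)=e^{yz-\Psi(z)}p_0(y),\qquad\Psi(z)=\frac{z^2}2+\log\frac{2+e^z}3.$$

Conditions (A1)–(A3) hold with $\psi(y)=y$, and $\Psi'''(0)\ne0$. Take $A_t=0$ and $R_t=\mathrm{Id}/m$, and let $m$ sensors observe each coordinate. Then $\varepsilon_t=1/m$ and $\mathcal M_t\le d$. The squared distance $W_t^2$ is at least the sum of the squared distances of the marginals. It therefore suffices to show $\mathcal W_t\ge1/(Km)$ for $d=1$.

The posterior density of $X=\sqrt m\,x(t)$ is $e^{-U}$, where

$$2\le U''\le9/4,\qquad U'''(X)=m^{-1/2}\Psi'''(X/\sqrt m),\qquad|U''''|\le K/m.$$

Work under this posterior, with mean $\bar X$, and put $Z=X-\bar X$. The bounds on $U''$ give uniform bounds on the density of $Z$ and on each of its moments. In particular, $\operatorname{Var}(Z^2)\ge1/K$.

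Integration by parts gives $\operatorname{Cov}(U'(X),Z^2)=0$. Expanding $U'$ at $\bar X$,

$$U''(\bar X)\,EZ^3+\tfrac12U'''(\bar X)\operatorname{Var}(Z^2)=O(1/m).$$

The data satisfy $|\bar X|\le2$ with probability at least $3/4$. On that event, $|EZ^3|\ge1/(K\sqrt m)$ for large $m$.

Suppose that a Gaussian law lies at distance $W\le1$ from the posterior. Its centered version $Z'$ can be coupled with $Z$ so that $\|Z-Z'\|_2\le W$. Then $|EZ^3|=|E(Z^3-Z'^3)|\le KW$, which proves the claim for large $m$. The finitely many remaining values of $m$ are covered by increasing $K$, since the posterior is never Gaussian.

**(b)** Fix $S'\in(1,S)$. Use the threshold $0$ and the signal $z(t)=\mu+\lambda(t)\xi(t)$, where $\mu\sim\mathcal N(0,S')$ is constant in time. During the first $n$ steps, $\lambda=0$. These are followed by $n$ episodes of length $n_0$. In each episode, $\xi$ is a fresh standard normal variable, held constant, and $\lambda$ takes the positive values given by

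$$\lambda_j^2=\frac\varepsilon4\Big(1+\frac\varepsilon4\Big)^{j-1},\qquad j=1,\dots,n_0.$$

Here $n_0$ is the last index with $\lambda_j^2\le S-S'$. So (Q1) holds, and $n_0$ is of order $\varepsilon^{-1}\log(1/\varepsilon)$.

Suppose first that $\mu$ is known. During an episode, the reference prediction variance is $\lambda_j^2/(1+\sum_{i<j}\lambda_i^2)=\varepsilon/4$. Put $\mu_0=\sqrt{2\log n_0}$. The event $\mu_0\le\mu\le\mu_0+1/\mu_0$ has probability $\varepsilon^{1/S'+o(1)}$.

On this event, take $j>n_0-1/\varepsilon$. The likelihood that the first $j$ bits of the episode are all positive is $\prod_{i\le j}\Phi(\mu+\lambda_i\xi)$. Let $\varepsilon\to0$.

- For $\xi\ge0$, the likelihood is at least $1-n_0\Phi(-\mu_0)$, which tends to one.
- For $\xi<0$, it tends to zero. Indeed, at least $1/\varepsilon$ of the $\lambda_i$ exceed a constant $\lambda_*>0$, and $\varepsilon^{-1}\Phi(-\mu+\lambda_*|\xi|)\to\infty$.

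Both limits are uniform in the admissible $\mu$ and $j$. So these bits occur with conditional probability tending to $1/2$, and the posterior of $\xi$ then converges to the half-normal law.

The Gaussian laws, including point masses, form a weakly closed set. Hence the posterior of $z(t)$ stays a fixed distance away from them in the bounded-Lipschitz metric, which $W_t$ dominates. The times considered make up a fraction of order $1/\log(1/\varepsilon)$ of the horizon. This gives an average of at least $\varepsilon^{1/S'+o(1)}$.

Now let $\mu$ be unknown, fix $\varepsilon$, and let $n\to\infty$. The reference variance of $\mu$ after the first $n$ steps tends to zero. So $\varepsilon_t\le\varepsilon$ for all $t>1+1/\varepsilon$, and (Q2) holds, once $n$ is large.

The expected posterior variance of $\mu$ at the start of an episode also tends to zero, uniformly over the episodes. An episode has finitely many outcomes, each with a bounded, positive and continuous likelihood. Therefore the posterior of $z(t)$ converges weakly, in probability and uniformly over the episodes, to the posterior with $\mu$ known. The same lower bound follows for large $n$, and any $\gamma'<1-1/S'$ works. ∎

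## 6. CONCLUSION

For linear Gaussian dynamics and smooth non-saturating sensors, two Kalman-type recursions reproduce the Bayesian tracker whenever the individual measurements are weak. Their relative Wasserstein error has the optimal order, with a constant that depends only on the sensor law. With well-spread, strongly log-concave sensors, $N/d\to\infty$ suffices for all dynamics. With finite quantizers, a uniform bound holds when the signal variance stays below the noise variance by a fixed margin, and fails above it.

The bounds are sums over time in the metric of the sensor inputs. They make no claim about each individual time or about unmeasured directions. The lower bounds concern the posterior law rather than its mean alone, and the constants have not been optimized. The best exponent in Theorem 2, which lies between $1/3$ and $1$, and the case $S=1$ of Theorem 4 remain open.

## Appendix A. LEMMAS

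We use the static coordinates introduced in Section 3.

**Lemma 6.** Under (A1),

$$\sum_{k\in t}h_k^2\le\varepsilon_t\mathcal H_t\qquad\text{and}\qquad\frac{\varepsilon_t}{1+\varepsilon_t}\le\mathcal H_t\le L\,\mathcal M_t.$$

**Proof.** Put $\Gamma_-=\Gamma_{(t-1)N}$ and $\Gamma_+=\Gamma_{tN}$. By the Cauchy–Schwarz inequality, $h_k^2\le\varepsilon_t\,a_k^T\Gamma_k\Gamma_-^{-1}\Gamma_ka_k$. Also $\Gamma_ka_ka_k^T\Gamma_k\le\Gamma_{k-1}-\Gamma_k$. Therefore

$$\sum_{k\in t}h_k^2\le\varepsilon_t\operatorname{tr}\big(\Gamma_-^{-1}(\Gamma_--\Gamma_+)\big)=\varepsilon_t\operatorname{tr}\big((\Gamma_+^{-1}-\Gamma_-^{-1})\Gamma_+\big)=\varepsilon_t\mathcal H_t.$$

Next, $\mathcal H_t=\operatorname{tr}\big(G(\mathrm{Id}+G)^{-1}\big)$ with $G=C_t\Pi_{t|t-1}C_t^T$. The largest eigenvalue of $G$ is at least $\varepsilon_t$, which gives the lower bound on $\mathcal H_t$.

The last bound is the Bayesian Cramér–Rao inequality [Van Trees, 1968]. The joint score $U=-\omega+\sum_{k\le tN}a_ks(y_k,z_k)$ satisfies $EUU^T\le L\Gamma_+^{-1}$. If $\bar\omega$ is the posterior mean, integration by parts gives $E(\omega-\bar\omega)U^T=-\mathrm{Id}$. Hence $E(\omega-\bar\omega)(\omega-\bar\omega)^T\ge\Gamma_+/L$. ∎

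**Lemma 7.** Assume (A1). Consider the linearized filter, where $D_k$ and $g_k$, $k\in t$, are functions of the measurements up to time $t$. Suppose that the $D_k$ are bounded and $D_k\ge D_*$, with $0<D_*\le1$. Put

$$\rho_k=s(y_k,z_k)-g_k+D_kz_k.$$

Let $(\mathcal F_k)$ be a filtration for which $D_k$ is $\mathcal F_{k-1}$-measurable and $\rho_k$ is $\mathcal F_k$-measurable and square integrable. Put $\bar\rho_k=E(\rho_k|\mathcal F_{k-1})$. Then

$$\sum_t\mathcal W_t\le\frac{36}{D_*}\sum_kE\Big[\frac{\bar\rho_k^2}{D_k}+\frac{h_k\rho_k^2}{D_*}\Big].$$

**Proof.** Let

$$\Sigma_k=\Big(\mathrm{Id}+\sum_{j\le k}D_ja_ja_j^T\Big)^{-1},\qquad\eta_k=\Sigma_k\sum_{j\le k}a_j\rho_j.$$

*Step 1: Coupling.* Fix the data up to time $t$, and regard $\eta=\eta_{tN}$ as a function of $\omega$. Let $\pi$ be the posterior density of $\omega$, and let $\mathcal N(\hat\omega,\Sigma)$ be the filter's law, with $\Sigma=\Sigma_{tN}$. Then

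$$\Sigma\nabla\log\pi(\omega)=-(\omega-\hat\omega)+\eta(\omega).$$

Drive the two Langevin diffusions

$$dX=[-(X-\hat\omega)+\eta(X)]\,d\lambda+(2\Sigma)^{1/2}d\mathsf B,\qquad dX'=-(X'-\hat\omega)\,d\lambda+(2\Sigma)^{1/2}d\mathsf B$$

by the same Brownian motion $\mathsf B$. Their drifts are continuously differentiable with linear growth. So they do not explode, and they preserve $\pi$ and $\mathcal N(\hat\omega,\Sigma)$, respectively [Roberts and Tweedie, 1996, Th. 2.1]. Start them in these laws. We have

$$X_\lambda-X'_\lambda=e^{-\lambda}(X_0-X_0')+\int_0^\lambda e^{-(\lambda-\lambda')}\eta(X_{\lambda'})\,d\lambda'.$$

Apply Minkowski's inequality and let $\lambda\to\infty$. This gives $W_t^2\le\int\|C_tB_t\eta\|^2d\pi$. Averaging over the data,

$$\mathcal W_t\le\frac1{D_*}E\,U_t(\eta),\qquad U_t(\eta):=\sum_{k\in t}D_k(a_k^T\eta_{tN})^2.$$

*Step 2: Energy.* Put

$$V_k=\eta_k^T\Sigma_k^{-1}\eta_k,\qquad\vartheta_k=a_k^T\eta_{k-1},\qquad r_k=a_k^T\Sigma_ka_k,\qquad w_k=D_k(1-D_kr_k).$$

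Then $r_k\le h_k/D_*$ and $0\le D_kr_k<1$. From $\eta_k=\eta_{k-1}+\Sigma_ka_k(\rho_k-D_k\vartheta_k)$, we obtain

$$V_k-V_{k-1}=(1-D_kr_k)(2\rho_k\vartheta_k-D_k\vartheta_k^2)+r_k\rho_k^2.\tag{A.1}$$

Condition the cross term on $\mathcal F_{k-1}$, and use $2\bar\rho\vartheta\le D\vartheta^2/2+2\bar\rho^2/D$. For every $j$, this gives

$$EV_j+\frac12\sum_{k\le j}Ew_k\vartheta_k^2\le2\sum_{k\le j}Q_k,\qquad Q_k:=E\Big[\frac{\bar\rho_k^2}{D_k}+r_k\rho_k^2\Big].\tag{A.2}$$

*Step 3: The end of each update.* Let $Q=\sum_kQ_k$. For each $t$, write $\eta=\eta'+\eta''$ during the update at time $t$. Here $\eta'$ is generated by the inputs $\rho_k$ with $k\in t$, and $\eta''$ by the earlier inputs.

Inequality (A.2) applies to $\eta'$, and $U_t(\eta')\le V'_{tN}$. Hence

$$\sum_tEU_t(\eta')\le2Q,\qquad\sum_t\sum_{k\in t}Ew_k\vartheta_k'^2\le4Q.$$

Let $\Sigma_-=\Sigma_{(t-1)N}$, $\Sigma_+=\Sigma_{tN}$, $G=\Sigma_+^{-1}-\Sigma_-^{-1}$ and $M=\sum_{j\le(t-1)N}a_j\rho_j$. We have $\Sigma_--\Sigma_+=\Sigma_+(G+G\Sigma_-G)\Sigma_+$. Combining this with (A.1) for zero input,

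$$U_t(\eta'')=M^T\Sigma_+G\Sigma_+M\le M^T(\Sigma_--\Sigma_+)M=\sum_{k\in t}w_k(\vartheta_k-\vartheta_k')^2.$$

Thus $\sum_tEU_t(\eta'')\le2(4Q+4Q)=16Q$, and so $\sum_tEU_t(\eta)\le36Q$. ∎

**Lemma 8.** Consider the sequential pilot. For fixed $z$ and $\zeta$, let $Y$ be given by (5), and put

$$\nu=1_{\{z\in J\}}\frac{\psi(y)-F(z)}{F'(z)}.$$

Suppose that there are $\Lambda,\Theta\ge1$ such that, for all $z$ and $\zeta$, some numbers $\theta$ and $r$ satisfy:

**(P1)** $E_zY-\zeta=\theta(z-\zeta)+r$, where $1/\Lambda\le\theta\le\Theta$, $|\theta-1|\le\Lambda\theta|z-\zeta|$ and $|r|\le\Lambda|z|1_{\{z\notin J\}}$;

**(P2)** $\operatorname{Var}_z(Y-\nu)\le\Theta\big(\theta(z-\zeta)^2+1_{\{z\notin J\}}\big)$.

Let $\beta=4\Lambda$ and $32\beta\Theta h_0\le1$. Then $z_k-\zeta_k=f_k+\delta_k$, where, on fine steps,

$$f_k=\alpha_k^T\omega+\sum_{j<k,\ j\text{ fine}}M_{kj}\nu_j,\qquad\|\alpha_k\|^2+\sum_jM_{kj}^2\le2\beta h_k,\qquad|M_{kj}|\le2\beta h_0,\tag{A.3}$$

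with deterministic coefficients. Moreover, for an absolute constant $K$,

$$\begin{aligned}\sum_{\rm fine}E\delta_k^2\le{}&K\Lambda^4\sum_{\rm fine}E\Big[f_k^4+\Theta^2f_k^21_{\{8\Lambda|f_k|>1\}}+\Theta h_kf_k^2+(1+z_k^2)1_{\{z_k\notin J\}}\Big]\\&+\sum_{\rm coarse}E(\chi(y_k)-z_k)^2.\end{aligned}\tag{A.4}$$

**Proof.** On fine steps, put $\beta_k=\beta$. On coarse steps, put $\beta_k=1$, $Y_k=\chi(y_k)$ and $\nu_k=0$.

*Step 1: The linear part.* Let $q_k=\Gamma_ka_k$ and $\mathsf T_k=\mathrm{Id}-\beta_kq_ka_k^T$. Define

$$o_0=\omega,\qquad o_k=\mathsf T_ko_{k-1}-\beta_kq_k\nu_k,\qquad f_k=a_k^To_{k-1}.$$

From $\Gamma_{k-1}=\Gamma_k+q_kq_k^T/(1-h_k)$, we find

$$\mathsf T_k\Gamma_{k-1}\mathsf T_k^T=\Gamma_k+\frac{1-2\beta_k+\beta_k^2h_k}{1-h_k}\,q_kq_k^T.$$

It follows that

$$\beta\,\mathsf T_k\Gamma_{k-1}\mathsf T_k^T+\beta_k^2q_kq_k^T\le\beta\,\Gamma_k.\tag{A.5}$$

Indeed, this reduces to $(\beta-1)(\beta h_k-1)\le0$ on fine steps, and to $\beta\ge1$ on coarse steps.

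If the $\nu_j$ were unit white noise independent of $\omega$, induction with (A.5) would bound the covariance of $o_k$ by $\beta\Gamma_k$. On fine steps, $a_k^T\Gamma_{k-1}a_k=h_k/(1-h_k)\le2h_k$. This proves the first inequality in (A.3).

By (A.5), we also have $\mathsf T_k\Gamma_{k-1}\mathsf T_k^T\le\Gamma_k$. The Cauchy–Schwarz inequality then gives

$$|M_{kj}|=\beta\,|a_k^T\mathsf T_{k-1}\cdots\mathsf T_{j+1}\Gamma_ja_j|\le\beta\sqrt{2h_kh_j}\le2\beta h_0.$$

*Step 2: The remainder.* Let $\check\omega_k$ be the pilot's estimate of $\omega$. Put $\Delta_k=\omega-\check\omega_k-o_k$, $\delta_k=a_k^T\Delta_{k-1}$ and $V_k=\Delta_k^T\Gamma_k^{-1}\Delta_k$. Then $V_0=0$ and $\Delta_k=\Delta_{k-1}-\beta_kq_kG_k$, where $G_k=Y_k-\zeta_k-f_k-\nu_k$. Hence

$$V_k-V_{k-1}=\delta_k^2-2\beta_k\delta_kG_k+\beta_k^2h_kG_k^2.\tag{A.6}$$

On a coarse step, this is at most $(G_k-\delta_k)^2=(\chi(y_k)-z_k)^2$.

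*Step 3: Fine steps.* Condition on $\omega,y_1,\dots,y_{k-1}$ and drop the index $k$. The conditional mean of $G$ is $\bar G=\theta\delta+(\theta-1)f+r$. Put

$$R=4\Lambda f^2+\Theta|f|1_{\{8\Lambda|f|>1\}}+|r|.$$

We claim that

$$|\bar G-\theta\delta|\le\tfrac14\theta|\delta|+R,\qquad\theta(f+\delta)^2\le4\theta\delta^2+8f^2+4R^2.\tag{A.7}$$

There are three cases.

- If $8\Lambda|f|>1$, use $|\theta-1|\le\Theta$ and $\theta f^2\le R^2$.
- If $8\Lambda|f|\le1$ and $|f|\le|\delta|$, then $|f+\delta|\le2|\delta|$. By (P1), $|(\theta-1)f|\le2\Lambda\theta|\delta||f|\le\theta|\delta|/4$.
- If $8\Lambda|f|\le1$ and $|\delta|<|f|$, then $|f+\delta|\le2|f|$. By (P1), $\theta\le4/3$ and $|(\theta-1)f|\le4\Lambda f^2$.

By (P2) and (A.7), the conditional mean of (A.6) is at most

$$\delta^2-\tfrac32\beta\theta\delta^2+2\beta|\delta|R+\beta^2h\Big[\tfrac{25}8\theta^2\delta^2+2R^2+\Theta\big(4\theta\delta^2+8f^2+4R^2+1_{\{z\notin J\}}\big)\Big].$$

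Since $\beta\theta\ge4$, we have $\delta^2\le\beta\theta\delta^2/4$. Since $\theta\le\Theta$ and $\beta\Theta h\le1/32$, the terms in $\delta^2$ inside the bracket contribute at most $\beta\theta\delta^2/4$. Finally, $2\beta|\delta|R\le\beta\theta\delta^2/2+2\beta\Lambda R^2$. The conditional mean is therefore at most

$$-2\delta^2+K\Lambda^2\big(R^2+\Theta hf^2+1_{\{z\notin J\}}\big).$$

Take expectations, sum over all steps, and use $V_{NT}\ge0$. This gives (A.4). ∎
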